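# Anti-Alignment by Polarization: A Short Proof of a Corrected Neon Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Neon improves a generative model by fine-tuning it on its own samples and then moving the weights in the opposite direction. The main theorem behind it (Alemohammad, Wang and Baraniuk, 2025, Theorem 1) says that, near a minimizer, an obtuse angle between model error and sampler bias makes the real and synthetic gradients anti-aligned. **As printed, that theorem is false, so it cannot be proved at its literal strength.** We give a two-parameter counterexample with maximum likelihood, temperature sampling and plain gradient descent. We then prove a corrected theorem in three displays, using only the fundamental theorem of calculus, Cauchy–Schwarz and polarization. The result is non-asymptotic and covers every preconditioner and every angle. For the original angle, it gives the best possible linear coefficient. When the angle is obtuse in the preconditioner's metric, it gives both original leading coefficients. The remainder gains one term, which we show is necessary.

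## 1 Introduction

Real training data are scarce, while a trained generator can produce samples at will. Training on those samples tends to damage the generator. Alemohammad, Wang and Baraniuk (2025), henceforth AWB, observed that reversing this damage can improve it. If brief self-training takes the weights from $\theta_r$ to $\theta_s$, their method, Neon, returns

$$
\theta_{\rm Neon}=\theta_r-w(\theta_s-\theta_r),\qquad w>0. \tag{1}
$$

Their explanation is that the real and synthetic gradients have a negative inner product, and their Theorem 1 is an upper bound on that inner product.

**Polarization.** The theorem involves two geometries. Its hypothesis measures an angle with the data Hessian, whereas its conclusion takes an inner product with the optimizer's preconditioner. The assumed spectral bounds compare *lengths* in these geometries. We therefore ***write the inner product as a difference of two squared lengths*** and apply one spectral bound to each. This single step replaces the whitening and angle comparison in AWB's argument, and it produces the correct constant.

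**Contributions.** [C1] We give a short, self-contained proof of a corrected anti-alignment theorem (Section 3.1; the entire proof is Appendix B.1). [C2] We refute both the printed inequality and its boxed consequence (Section 4.1). [C3] We show that the corrections cannot be avoided (Section 4.2). None of this bears on AWB's experimental results.

## 2 Background

**Notation and definitions.** For $A\succ0$, write $\langle x,y\rangle_A=x^\top Ay$ and $\|x\|_A^2=\langle x,x\rangle_A$. Given a loss $\ell_\theta$ and a sampler $q$ that is built at $\theta_r$ and then frozen, let

$$
\mathcal R_d(\theta)=\mathbb E_{p_{\rm data}}[\ell_\theta],\qquad \mathcal R_s(\theta)=\mathbb E_q[\ell_\theta].
$$

Let $\theta^*$ minimize $\mathcal R_d$, so that $\nabla\mathcal R_d(\theta^*)=0$. Put $\varepsilon=\theta_r-\theta^*$ and $H=\nabla^2\mathcal R_d(\theta^*)$. Like AWB, we restrict to the image of $H$ if it is singular, so we may take $H\succ0$. Define

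$$
r_d=\nabla\mathcal R_d(\theta_r),\quad r_s=\nabla\mathcal R_s(\theta_r),\quad b=\nabla\mathcal R_s(\theta^*),\quad \Delta=\nabla^2\mathcal R_s(\theta^*)-H.
$$

We measure gradients by $\|x\|_*=\|x\|_{H^{-1}}$ and Hessians by

$$
\|A\|_*=\sup_{x\ne0}\frac{\|Ax\|_*}{\|x\|_H}=\|H^{-1/2}AH^{-1/2}\|_{\rm op}.
$$

Set

$$
\rho=\|\varepsilon\|_H=\|H\varepsilon\|_*,\qquad \eta_0=\|b\|_*,\qquad \eta_1=\|\Delta\|_*,\qquad \cos\varphi=\frac{\varepsilon^\top b}{\rho\,\eta_0}.
$$

Thus $\varphi\in[0,\pi]$ is the angle between $H\varepsilon$ and $b$ in the $H^{-1}$ inner product. We assume $\varepsilon,b\ne0$, so that it is defined. Our $\eta_1$ is the quantity used in AWB's proof. Their notation section defines a different matrix norm, which we discuss in Section 4.2.

For a preconditioner $P\succ0$, the *alignment* is $s=\langle r_d,r_s\rangle_P$. AWB's hypothesis $mI\preceq H^{1/2}PH^{1/2}\preceq MI$, with $0<m\le M$, is equivalent to

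$$
m\|x\|_*^2\le\|x\|_P^2\le M\|x\|_*^2\qquad\text{for all }x. \tag{2}
$$

**The printed claim.** AWB's Theorem 1 asserts that

$$
s\le M(1+\eta_1)\rho^2-m\eta_0\rho\,[-\cos\varphi]_++O(\rho^3), \tag{3}
$$

and that, for $\cos\varphi<0$ and small enough $\rho$,

$$
\rho<\frac{m\eta_0(-\cos\varphi)}{M(1+\eta_1)}\quad\Longrightarrow\quad s<0. \tag{4}
$$

**Related work on reversed self-training.** The setting, and the idea of isolating a term linear in $\varepsilon$, are AWB's. Theirs is the only earlier argument for (3) that we know. Batsell et al. (2026) build on Neon by making its synthetic data more mode-seeking. The closest critique is by Goyal and Yadav (2026, Appendix A.3). They use power tempering of an over-dispersed model to refute AWB's separate claim that mode-seeking samplers force $\cos\varphi<0$. Our counterexample also uses tempering, but it *satisfies* $\cos\varphi<0$ and so refutes the conditional theorem itself. We have seen only excerpts of their paper and cannot exclude further overlap.

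**Related work on angles.** The distortion of angles under a change of inner product is classical (Wielandt, 1953; Bauer and Householder, 1960). Lin and Sinnamon (2012, Theorem 2.4) give a sharp half-angle inequality and describe its equality cases through the sum and difference of two unit vectors. The critical angle and the extremal preconditioner below belong to that theory, and we claim neither as new. We prove the one inequality we need directly.

## 3 Anti-Alignment by Polarization

After one self-training step $\theta_s=\theta_r-\alpha Pr_s$ with $\alpha>0$, the merge (1) equals $\theta_r+w\alpha Pr_s$. The derivative of its data risk at $w=0$ is $\alpha s$. Hence $s<0$ implies that Neon helps for small $w$, and the task is to bound $s$.

### 3.1 Why polarization works

**Geometric intuition from a rhombus.** Near $\theta^*$, the real gradient is close to $H\varepsilon$ and the synthetic gradient is close to $b$. Unit vectors $u,v$ in these directions span a rhombus. Their angle is obtuse exactly when the diagonal $u+v$ is shorter than the diagonal $u-v$. At worst, a preconditioner multiplies the squared length of the first diagonal by $M$ and that of the second by $m$. The margin that remains is

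$$
\mu(\varphi)=m\sin^2\frac\varphi2-M\cos^2\frac\varphi2=-m\cos\varphi-(M-m)\cos^2\frac\varphi2. \tag{5}
$$

The last term is missing from (3).

**Set-up.** Assume that both risks are $C^2$ near the segment from $\theta^*$ to $\theta_r$, and let

$$
\delta=\max_{j\in\{d,s\}}\ \max_{0\le t\le1}\ \big\|\nabla^2\mathcal R_j(\theta^*+t\varepsilon)-\nabla^2\mathcal R_j(\theta^*)\big\|_*.
$$

AWB assume locally Lipschitz Hessians, which gives $\delta\le L\rho$. In asymptotic statements, we take $L$ and $\eta_1$ to be bounded as $\rho\to0$. Finally, let $\vartheta$ be the angle between $H\varepsilon$ and $b$ in the $P$ inner product. AWB's proof introduces this angle and then identifies it with $\varphi$.

**Theorem 1 (Corrected anti-alignment).** *Let $\mu=\mu(\varphi)$. If $\cos\vartheta\le0$, one may instead take $\mu=m(-\cos\vartheta)$. With either choice,*

$$
s\le M(1+\delta)(1+\eta_1+\delta)\rho^2-(\mu-M\delta)\,\eta_0\rho. \tag{6}
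$$

*Hence*

$$
\boxed{\ \rho<\frac{(\mu-M\delta)\,\eta_0}{M(1+\delta)(1+\eta_1+\delta)}\ }\quad\Longrightarrow\quad s<0. \tag{7}
$$

*If $\delta\le L\rho$, then*

$$
s\le M(1+\eta_1)\rho^2-\mu\,\eta_0\rho+O(\eta_0\rho^2+\rho^3). \tag{8}
$$

The proof is in Appendix B.1.

**What survives of the printed theorem.** With $\mu=m(-\cos\vartheta)$, the two leading terms of (8) are those of (3), with $\vartheta$ in place of $\varphi$. The angles coincide when $m=M$, which includes the natural gradient $P=H^{-1}$. The remainder reduces to $O(\rho^3)$ when $\eta_0=O(\rho)$, and it vanishes for losses quadratic in $\theta$.

The threshold in (4) is recovered in the same way. Suppose that $\mu>0$ and $\rho\le\gamma\,\mu\eta_0/(M(1+\eta_1))$ for some $\gamma<1$. Since $1+\eta_1+\delta\le(1+\eta_1)(1+\delta)$, the condition in (7) holds whenever

$$
\gamma(1+L\rho)^2<1-ML\rho/\mu.
$$

This makes "small enough $\rho$" explicit.

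**When an obtuse angle is not enough.** The margin $\mu(\varphi)$ is positive exactly when

$$
\cos\varphi<-\frac{M-m}{M+m}. \tag{9}
$$

For the original angle, (9) takes the place of $\cos\varphi<0$. If the reverse strict inequality holds, some admissible preconditioner gives $s>0$ arbitrarily close to the minimizer (Proposition 3).

## 4 Examples

We use independent exponential variables with the negative log-likelihood loss:

$$
p_\theta(x)=\prod_i\theta_ie^{-\theta_ix_i},\qquad \ell_\theta(x)=\sum_i(\theta_ix_i-\log\theta_i),\qquad x_i,\theta_i>0.
$$

The data law is $p_{\theta^*}$. The sampler has temperature $1/2$, so $q\propto p_{\theta_r}^2$, that is, $q=p_{2\theta_r}$. It is mode-seeking in AWB's sense.

All these laws have the same support. The loss Hessian $\operatorname{diag}(\theta_i^{-2})$ is smooth, positive definite and independent of $x$. Thus AWB's regularity assumptions hold, and $\Delta=0$, so $\eta_1=0$ in any norm. With reciprocals taken coordinatewise,

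$$
r_d=\frac1{\theta^*}-\frac1{\theta_r},\qquad r_s=-\frac1{2\theta_r},\qquad b=\frac1{2\theta_r}-\frac1{\theta^*}. \tag{10}
$$

### 4.1 Plain gradient descent

**Proposition 2 (The printed theorem fails).** *Take $\theta^*=(1,\frac12)$, $\varepsilon=(2t,-\frac t2)$ and $P=I$, with $m=1$ and $M=4$. For all small $t>0$, we have $\cos\varphi<0$ and the premise of (4) holds, yet $s>t$. Both (3) and (4) fail as $t\downarrow0$.*

The computation is in Appendix B.2. For example, at $t=0.01$ we have $\rho\approx0.022$, the threshold in (4) is about $0.059$, and $s\approx+0.011$. Since $\mathcal R_d$ is convex, reversing the gradient step raises the data risk for every $w>0$ that keeps the parameters positive.

### 4.2 Ablating the corrections

**Can the linear coefficient be improved?** It cannot, at any angle or condition number.

**Proposition 3 (Sharpness).** *For all $0<m\le M$ and $\varphi_0\in[0,\pi]$, the two-dimensional exponential model admits a preconditioner satisfying (2) and a family of base models with*

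$$
\rho\to0,\qquad \eta_0\to\frac1{\sqrt2},\qquad\varphi\to\varphi_0,\qquad \frac{s}{\eta_0\rho}\to-\mu(\varphi_0).
$$

The proof is in Appendix B.3. By (5), the printed coefficient $m[-\cos\varphi]_+$ is therefore valid in general only when $\varphi=\pi$, or when $m=M$ and $\cos\varphi\le0$. Theorem 1 gives that coefficient in both cases.

**Can the remainder be cubic?** In general it cannot, even for the natural gradient. Take the one-dimensional exponential model with $\theta^*=P=1$ and $\varepsilon=t>0$. Then $m=M=1$, $\varphi=\vartheta=\pi$, $\rho=t$ and $\eta_0=1-\frac1{2(1+t)}$. By (10),

$$
s=-\frac{t}{2(1+t)^2}=-\frac t2+t^2+O(t^3),\qquad \rho^2-\eta_0\rho=-\frac t2+\frac{t^2}2+O(t^3).
$$

So $s$ exceeds the two leading terms by an amount of order $\eta_0\rho^2$.

**Does the matrix norm matter?** Let $\ell_\theta(x)=x_1\theta^2/2+x_2\theta$ with $\theta\in\mathbb R$. For $h,\lambda>0$, take data and synthetic laws to be unit-covariance Gaussians with means $(h,0)$ and $((1+\lambda)h,-1)$. Then $\theta^*=0$, $H=h$, $b=-1$ and $\eta_1=\lambda$. For $P=1/h$ and $\varepsilon>0$,

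$$
s=(1+\lambda)\rho^2-\eta_0\rho,
$$

which is equality in (6) with $m=M=1$ and $\delta=0$. Read literally, AWB's notation gives $\eta_1=\|H^{-1/2}\Delta H^{1/2}\|_{\rm op}=\lambda h$. That value is too small when $h<1$, which is why we use the norm from their proof.

## 5 Conclusions

The anti-alignment bound reduces to comparing the two diagonals of a rhombus. This gives a short proof with an explicit remainder and the optimal linear coefficient. It also identifies what the printed theorem omits: the angle must be obtuse in the metric that the optimizer uses. Condition (9) guarantees this from the spectral bounds alone. Whether practical samplers and optimizers satisfy either condition is a separate question, which we have not addressed.

## A Comparison with the earlier argument

| Step | AWB, Appendix B.3 | Appendix B.1 below |
|---|---|---|
| Gradients | Separate lemma expanding per-example gradients and averaging under two laws | Fundamental theorem of calculus |
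| Coordinates | Four whitened objects, then a further matrix square root | No change of variables |
| Quadratic terms | Two terms bounded separately, plus a remainder | One Cauchy–Schwarz bound on $\langle r_d,r_s-b\rangle_P$, plus one for the drift of $r_d$ |
| Bound in terms of $\varphi$ | Auxiliary angle and manipulation of positive parts | One polarization identity, with no cases |
| Range | Small $\rho$ | Every $\rho$ |

The earlier argument breaks in three places. It reverses the sign of $b$ when expanding $s$, and later exchanges $[\cos\varphi]_+$ for $[-\cos\varphi]_+$. It identifies $\vartheta$ with $\varphi$. It also treats the product of $b$ with the $O(\rho^2)$ error in $r_d$ as $O(\rho^3)$.

## B Proofs

### B.1 The upper bound on $s$

*Proof of Theorem 1.* The increments $r_d-0$ and $r_s-b$ equal $\int_0^1\nabla^2\mathcal R_j(\theta^*+t\varepsilon)\,\varepsilon\,dt$ for $j=d$ and $j=s$. The Hessians in these integrals lie within $\delta$ of $H$ and $H+\Delta$, respectively, so

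$$
\|r_d-H\varepsilon\|_*\le\delta\rho,\qquad \|r_s-b\|_*\le(1+\eta_1+\delta)\rho. \tag{B.1}
$$

Cauchy–Schwarz and (2) give $\langle x,y\rangle_P\le M\|x\|_*\|y\|_*$. Since $\|r_d\|_*\le(1+\delta)\rho$,

$$
\begin{aligned}
s&=\langle H\varepsilon,b\rangle_P+\langle r_d-H\varepsilon,b\rangle_P+\langle r_d,r_s-b\rangle_P\\
&\le\langle H\varepsilon,b\rangle_P+M\delta\,\eta_0\rho+M(1+\delta)(1+\eta_1+\delta)\rho^2.
\end{aligned}\tag{B.2}
$$

Put $u=H\varepsilon/\rho$ and $v=b/\eta_0$, so that $\|u\pm v\|_*^2=2\pm2\cos\varphi$. By polarization and (2),

$$
\langle u,v\rangle_P=\frac{\|u+v\|_P^2-\|u-v\|_P^2}{4}\le M\,\frac{1+\cos\varphi}2-m\,\frac{1-\cos\varphi}2=-\mu(\varphi). \tag{B.3}
$$

If $\cos\vartheta\le0$, then (2) also gives $\langle u,v\rangle_P=\|u\|_P\|v\|_P\cos\vartheta\le m\cos\vartheta$. For either choice of $\mu$, therefore, $\langle H\varepsilon,b\rangle_P\le-\mu\eta_0\rho$, and (B.2) yields (6).

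The condition in (7) says that the right side of (6) is negative. That right side exceeds the two leading terms of (8) by $M\delta\eta_0\rho+M\delta(2+\eta_1+\delta)\rho^2$, which proves (8) when $\delta\le L\rho$. ∎

### B.2 The counterexample

*Proof of Proposition 2.* Here $H=\operatorname{diag}(1,4)$, so (2) holds with $m=1$ and $M=4$, and $\rho=\sqrt5\,t$. As $t\downarrow0$, (10) gives

$$
b\to\left(-\tfrac12,-1\right),\qquad \eta_0\to\frac1{\sqrt2},\qquad \frac{\varepsilon^\top b}{t}\to-\frac12,\qquad\cos\varphi\to-\frac1{\sqrt{10}}.
$$

The threshold in (4) tends to $1/(8\sqrt5)>0$, so its premise holds for small $t$. The right side of (3) is $-t/2+o(t)$. However, for $0<t<1$,

$$
r_d=\left(\frac{2t}{1+2t},\,-\frac{2t}{1-t}\right),\qquad r_s=\left(-\frac1{2(1+2t)},\,-\frac1{1-t}\right),
$$

and so

$$
s=\frac{2t}{(1-t)^2}-\frac{t}{(1+2t)^2}>2t-t=t.\qquad∎
$$

### B.3 Sharpness

*Proof of Proposition 3.* Take $\theta^*=(1,1)$, so that $H=I$. Let $v=-(1,1)/\sqrt2$, and let $u$ be a unit vector at angle $\varphi_0$ from $v$. Since $u+v\perp u-v$, there are two orthogonal lines containing $u+v$ and $u-v$, respectively. Let $P$ have eigenvalue $M$ on the first and $m$ on the second. Then (2) holds, and polarization gives $\langle u,v\rangle_P=-\mu(\varphi_0)$.

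Set $\varepsilon=tu$ and let $t\downarrow0$. By (10), $r_d=tu+O(t^2)$, and both $r_s$ and $b$ equal $v/\sqrt2+O(t)$. Hence $\rho=t$, $\eta_0\to1/\sqrt2$, $\varphi\to\varphi_0$, and $s/(\eta_0\rho)\to\langle u,v\rangle_P=-\mu(\varphi_0)$. ∎
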